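# Storage-Limited Coded Federated Learning: Optimal Aggregation Weights and a Privacy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded federated learning, devices upload private coded datasets before training, and the server combines them with the gradients of the non-stragglers. Li, Xiao and Skoglund tune a scalar aggregation weight for a Gaussian code. We ask what the best server and the best code can achieve. We study linear regression of fixed dimension with $N$ stateless devices, $T$ iterations and independent stragglers. The server keeps $S$ bits between iterations, where $N\to\infty$, $S$ is at least a constant multiple of $\log N$, and $ST=o(N)$.

First, for local datasets drawn independently from a known finitely supported distribution, we find the asymptotically exact optimal error for every code. An optimal server uses one weight per principal component of the code. As $T\to\infty$, Gaussian noise of any fixed positive variance makes the coded dataset useless at leading order.

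Second, we optimize over all codes with $\epsilon$ mutual information differential privacy, for a fixed orthogonal design with $m$ bounded labels per model entry. As $T\to\infty$, no code with $\epsilon<\ln2$ improves the leading term of the worst-case entrywise error. For $\epsilon\ge\ln2$, the best code divides it by a factor between $n^2$ and $(n+1)^2$, where $n=m(\lfloor e^\epsilon\rfloor-1)$. For $m=1$ the factor is exactly $\lfloor e^\epsilon\rfloor^2$. Both converses follow from a Cramér–Rao-type inequality for multiparty communication that has a sharp leading constant.

## I. Introduction

Federated learning (FL) trains a model on data held by many edge devices [1]. In each iteration some devices, the stragglers, fail to respond. Gradient coding compensates for them by replicating raw data across devices [2]. Variance-reduction methods compensate by keeping a state for every device [3], [4]. The first approach conflicts with privacy, and the second needs storage that grows with the number of devices.

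Coded federated learning (CFL) takes another route. Each device uploads a coded dataset once, and the server compresses the uploads into a small global coded dataset [5]–[7]. In the adaptive CFL (ACFL) method of Li, Xiao and Skoglund [8], devices add Gaussian noise to their regression statistics and the server stores only the sums. In each iteration it mixes the coded gradient with the received gradients through a scalar weight. That weight minimizes an $O(1/T)$ error bound, and privacy is measured by mutual information differential privacy (MI-DP) [9].

These works analyze particular schemes, so they do not say whether another code or server would do better. Existing lower bounds do not settle the question either. Those of [10], [11] for finite sums hide the identities of the devices, which a CFL server knows. The closest results are the gap-Hamming lower bound [12], the sharp bounds on two-party correlation estimation [13], and the average-case bound for counting distinct elements [14]. Our problem has an unbounded number of parties, one per iteration, whose inputs are correlated through hidden data and an arbitrary code. Moreover, a bound that loses a constant factor cannot identify optimal weights.

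Our contributions hold for stateless devices in the storage regime of Assumption 1.

1. For every code and every known finitely supported population of datasets, we determine the optimal error and weights that attain it (Theorem 1).
2. In the same setting, we show that only the common part of a dataset and its upload, in the sense of Gács and Körner [15], affects the leading term as $T\to\infty$. Gaussian noise leaves no common part, whereas rounding does (Corollary 1).
3. For a fixed orthogonal design and $T\to\infty$, we determine the worst-case trade-off over all $\epsilon$-MI-DP codes. The result is exact if $\epsilon<\ln2$ or $m=1$, and tight within a factor $(1+1/n)^2$ otherwise (Theorem 2).

The converse starts from the covariance inequality behind Bayesian Cramér–Rao bounds [16]. It uses the pinning idea of [17], [18], and its treatment of pairs of coordinates resembles discrete Bochner identities [19]. The new ingredient is a truncated score whose pairwise errors cancel to first order, uniformly in $T$.

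Section II gives the model and Section III the method. Section IV contains the analysis, Section V evaluates it on examples, and Section VI concludes.

## II. Problem Model

Device $i\in\{1,\dots,N\}$ holds a dataset $z_i=(\mathbf X^{(i)},\mathbf Y^{(i)})$ with $d$ features, $o$ outputs and entries in $[-1,1]$. As in [8], each $\mathbf X^{(i)}$ has full column rank. For $z=(\mathbf X,\mathbf Y)$, write $\mathbf A_z=\mathbf X^\top\mathbf X$ and $\mathbf B_z=\mathbf X^\top\mathbf Y$. The local gradient at $\mathbf W$ is $\mathbf A_z\mathbf W-\mathbf B_z$, and the target is
$$\mathbf W^*=\Big(\sum_i\mathbf A_{z_i}\Big)^{-1}\sum_i\mathbf B_{z_i}.$$

A *scheme* has two stages.

- Before training, device $i$ uses private randomness to draw an upload $U_i\sim Q(\cdot\mid z_i)$. The channel $Q$ is the *code*. The server reads all uploads and stores a state $M_0$.
- In iteration $t=1,\dots,T$, the server broadcasts a function of $M_{t-1}$. Each device straggles independently with probability $p\in(0,1)$. Every other device sends an arbitrary message computed from its dataset, the broadcast and fresh randomness. The server sees the messages and their senders, and replaces $M_{t-1}$ by $M_t$.

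Each state has at most $S$ bits, and the output $\widehat{\mathbf W}$ is computed from $M_T$. The server may be randomized, and it has unlimited computation and workspace within an iteration. Devices are *stateless*: they remember neither the noise in their uploads nor their past participation. ACFL in finite precision is such a scheme. We write
$$\Lambda=(1-p)T/p .$$

**Definition 1 ($\epsilon$-MI-DP [8], [9]).** A code is $\epsilon$-MI-DP if, for every distribution of the dataset and every entry, the mutual information between that entry and the upload, given the other entries, is at most $\epsilon$ nats.

As in [8], the privacy requirement concerns the first stage only.

**Assumption 1.** $N\to\infty$, $T\ge1$, $S\ge C_0\log N$ and $ST=o(N)$. All other parameters are fixed. The sufficiently large constant $C_0$ is needed only for the upper bounds.

We consider two settings. In the *population setting*, the $z_i$ are i.i.d. from a known distribution $\nu$ with finite support, and $Q$ is fixed. Let $R(\nu,Q)$ be the infimum of $\mathbb E\|\widehat{\mathbf W}-\mathbf W^*\|_F^2$ over all schemes with code $Q$.

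In the *worst-case setting*, each $\mathbf X^{(i)}$ consists of $m$ stacked copies of $\mathbf I_d$, and the labels are arbitrary. Each entry of $\mathbf W^*$ is then the mean over the devices of a local average of $m$ labels. Let $R_m(\epsilon)$ be the infimum, over all schemes with $\epsilon$-MI-DP codes, of
$$\sup_{\text{labels}}\ \max_{j,j'}\ \mathbb E\big(\widehat W_{jj'}-W^*_{jj'}\big)^2 .$$
Here the codes may depend on the device and on $N$, $S$ and $T$.

## III. The Proposed Method

We describe the method in the population setting. Put
$$\bar{\mathbf A}=\mathbb E\mathbf A_z,\qquad \bar{\mathbf W}=\bar{\mathbf A}^{-1}\mathbb E\mathbf B_z,\qquad g(z)=\bar{\mathbf A}^{-1}(\mathbf B_z-\mathbf A_z\bar{\mathbf W}).$$
Thus $g$ is a preconditioned negative local gradient, and $\mathbb Eg=0$. With $\hat{\mathbf A}=N^{-1}\sum_i\mathbf A_{z_i}$ and $\bar g=N^{-1}\sum_i g(z_i)$,
$$\mathbf W^*-\bar{\mathbf W}-\bar g=\hat{\mathbf A}^{-1}(\bar{\mathbf A}-\hat{\mathbf A})\bar g. \tag{1}$$
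The matrix $\hat{\mathbf A}^{-1}$ is bounded, and the other two factors have $L^4$ norm $O(N^{-1/2})$. Hence (1) has $L^2$ norm $O(1/N)=o((NT)^{-1/2})$, and it suffices to estimate $\bar g$.

### A. The first stage: weighting the uploads

On the mean-zero functions in $L^2(\nu)$, define
$$(\mathcal Pf)(z)=\mathbb E\big[\,\mathbb E[f\mid U]\ \big|\ z\big].$$
This operator is self-adjoint, with eigenvalues $\lambda_j\in[0,1]$ and orthonormal eigenfunctions $e_j$. They form the principal inertia decomposition of the code [20], [21]. Expand $g=\sum_j\mathbf c_je_j$ with $\mathbf c_j\in\mathbb R^{d\times o}$, and set
$$\alpha_j=\frac1{1+\Lambda(1-\lambda_j)},\qquad h=\sum_j\alpha_j\mathbf c_je_j. \tag{2}$$
The server stores $\sum_i\mathbb E[h(z_i)\mid U_i]$.

This works with any code. We will compare two. The *Gaussian code* of [8] adds independent Gaussian noise to the entries of $\mathbf A_z$ and $\mathbf B_z$. The *rounding code* rounds them down to multiples of $w$, where $1/w$ is a positive integer.

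### B. The second stage: collecting residuals

In each iteration, every non-straggler sends $g(z_i)-h(z_i)$, which has the size of a gradient. If device $i$ responds $T_i$ times in total, the output is
$$\widehat{\mathbf W}=\bar{\mathbf W}+\frac1N\sum_i\Big(\mathbb E[h(z_i)\mid U_i]+\frac{T_i}{(1-p)T}\,(g-h)(z_i)\Big). \tag{3}$$
Component $j$ thus gives weight $\alpha_j$ to the uploads and $1-\alpha_j$ to the responses. Formula (3) is a version of the difference estimator of survey sampling [22].

**Remark 1.** The server keeps one running sum. Rounding it to multiples of $N^{-2}$ after each iteration takes $O(do\log N)$ bits and changes the output by $O(N^{-2})$. We ignore this rounding below.

## IV. Performance Analysis and the Optimal Trade-off

### A. Privacy performance of rounding

**Proposition 1.** The rounding code is $\epsilon$-MI-DP with $\epsilon=\ln(1+2(d+o)/w)$.

*Proof.* Let one data entry move from $-1$ to $1$. At most $d+o$ distinct statistics change. Each is affine with slope of magnitude at most $1$, or is the square of the entry plus a constant. In both cases its rounded value changes at most $2/w$ times. The upload therefore takes at most $1+2(d+o)/w$ values, which bounds its conditional entropy. ∎

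### B. Learning performance for an arbitrary code

Define
$$\Phi(T)=\sum_j\|\mathbf c_j\|_F^2\,\frac{1-\lambda_j}{1+\Lambda(1-\lambda_j)}. \tag{4}$$
Two lemmas lead to the main theorem.

**Lemma 1.** Under Assumption 1, the estimator (3) has mean squared error $\Phi(T)/N+o(1/(NT))$.

*Proof.* The $i$th summand of (3) differs from $g(z_i)$ by
$$\big(\mathbb E[h\mid U_i]-h(z_i)\big)+\Big(\frac{T_i}{(1-p)T}-1\Big)(g-h)(z_i).$$
These errors are independent across devices and have mean zero. The two terms are uncorrelated, so the second moment is
$$\sum_j\|\mathbf c_j\|_F^2\big[\alpha_j^2(1-\lambda_j)+(1-\alpha_j)^2/\Lambda\big]=\Phi(T).$$
Now use (1) and $\Phi(T)=O(1/T)$. ∎

The second lemma concerns a general communication problem. Let $x_i\sim\nu_i$, $1\le i\le N$, be independent. Given $x$, let the *views* $V_{ti}\sim Q_{ti}(\cdot\mid x_i)$, $0\le t\le T$, be independent. The message $M_t$ has at most $S\ge1$ bits and is a randomized function of $V_t=(V_{ti})_i$ and $M_{<t}$. Write $M=(M_0,\dots,M_T)$.

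A *link* $k$ of device $i$, written $k\in i$, consists of two distinct values $k^+,k^-$ of $x_i$, a real weight $\kappa_k$, and symbols $v_{0k},\dots,v_{Tk}$. If $x_i=k^\pm$, put
$$s_k=\pm\frac{\kappa_k}{\nu_i(x_i)},\qquad \psi_{tk}=\frac{\mathbf 1\{V_{ti}=v_{tk}\}}{Q_{ti}(v_{tk}\mid x_i)}.$$
Otherwise put $s_k=0$ and $\psi_{tk}=1$.

**Lemma 2.** Let $T\ge1$. Suppose that all alphabets have at most $K$ elements and each device has at most $K$ links. Suppose also that $|\kappa_k|\le K$, $\nu_i(k^\pm)\ge1/K$ and $Q_{ti}(v_{tk}\mid k^\pm)\ge1/K$. For real functions $g_i$ with $|g_i|\le K$, define
$$\Gamma=\sum_i\sum_{k\in i}\kappa_k\big(g_i(k^+)-g_i(k^-)\big),$$
$$J=\sum_i\mathbb E\Big[\Big(\sum_{k\in i}s_k\Big)^2+\sum_{t=0}^T\Big(\sum_{k\in i}s_k(\psi_{tk}-1)\Big)^2\Big].$$
Then every estimator $\hat g(M)$ satisfies
$$\mathbb E\Big(\hat g(M)-\sum_ig_i(x_i)\Big)^2\ \ge\ \frac{(\Gamma-C\theta N)_+^2}{J+C\theta NT},\qquad \theta=\Big(\frac{S(T+1)}N\Big)^{1/4}, \tag{5}$$
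where $C$ depends only on $K$.

*Proof.* See the Appendix. ∎

To apply the lemma to a scheme, fix any random tape of the server. For $t\ge1$, let $V_{ti}=z_i$ if device $i$ responds and $V_{ti}=\bot$ otherwise. The server can simulate every allowed device message from this view. All our links have $v_{tk}=\bot$ for $t\ge1$, so
$$J=\sum_i\mathbb E\Big[(1+\Lambda)\Big(\sum_{k\in i}s_k\Big)^2+\Big(\sum_{k\in i}s_k(\psi_{0k}-1)\Big)^2\Big]. \tag{6}$$

**Theorem 1 (Optimal error for every code).** In the population setting, under Assumption 1,
$$R(\nu,Q)=\frac{\Phi(T)}N+o\Big(\frac1{NT}\Big).$$
The weights (2) attain this error, for bounded as well as growing $T$.

*Proof.* Lemma 1 is the upper bound. For the lower bound, by (1) we may treat the entries of $g$ separately. So let $g$ be scalar and assume $\Phi(T)>0$. Then $T\Phi(T)$ lies between two positive constants for all $T\ge1$.

First suppose that $U$ takes finitely many values, and let $V_{0i}=U_i$. Put
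$$r(z,u)=T\big(h(z)-\mathbb E[h\mid U=u]\big),\qquad \bar r=\mathbb E[r\mid z]=T(I-\mathcal P)h.$$
Components with $\lambda_j=1$ do not contribute to $r$, and $T\alpha_j$ is bounded for the others. Hence $r$ is bounded uniformly in $T$.

For each possible upload $u$, choose $z_u$ with $Q(u\mid z_u)>0$. For each other $z$ with $Q(u\mid z)>0$, give every device the link
$$k^+=z,\quad k^-=z_u,\quad v_{0k}=u,\quad \kappa_k=\nu(z)Q(u\mid z)r(z,u).$$
Since $\mathbb E[r\mid U]=0$, we have $\sum_{k\in i}s_k\psi_{0k}=r(z_i,U_i)$, and therefore $\sum_{k\in i}s_k=\bar r(z_i)$. By (2) and (6),
$$\Gamma=N\,\mathbb E[\bar rg]=NT\Phi(T),\qquad J=N\big(\mathbb Er^2+\Lambda\,\mathbb E\bar r^2\big)=NT^2\Phi(T).$$
As $\theta\to0$, Lemma 2 bounds the error in estimating $\sum_ig(z_i)$ below by $(1-o(1))N\Phi(T)$, as required.

For a general code we pass to a more informative finite code, as in channel upgrading [23]. Finely triangulate the simplex of distributions on the support of $\nu$. Given $U$, draw a vertex $V$ with probabilities equal to the barycentric coordinates of the posterior of $z$, and then draw $z\sim V$. The pair $(z,U)$ has its original law, and $z-V-U$ is a Markov chain. A server that receives $V$ can therefore simulate $U$.

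The operator $\mathcal P'$ of $V$ satisfies $\mathcal P\preceq\mathcal P'\preceq I$ and tends to $\mathcal P$ as the mesh shrinks. Both operators are the identity on $\ker(I-\mathcal P)$. On its orthogonal complement, (4) is the quadratic form of $((I-\mathcal P)^{-1}+\Lambda)^{-1}$. Replacing $\mathcal P$ by $\mathcal P'$ changes this operator by at most
$$\Lambda^{-2}\,\big\|(I-\mathcal P)^{-1}-(I-\mathcal P')^{-1}\big\|.$$
So the change in $T\Phi(T)$ tends to zero uniformly in $T$. Let $N\to\infty$ and then refine the mesh. ∎

Join two datasets in the support of $\nu$ if their upload distributions are not mutually singular. Let $[z]$ be the connected component of $z$. This is the Gács–Körner common part of $z$ and $U$.

**Corollary 1.** In the setting of Theorem 1, if also $T\to\infty$, then
$$N\Lambda\,R(\nu,Q)\ \longrightarrow\ \mathbb E\big\|g-\mathbb E[g\mid[z]]\big\|_F^2. \tag{7}$$

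(i) For the Gaussian code with any positive variances, the limit is $\mathbb E\|g\|_F^2$, the same as with no upload.

(ii) For the rounding code, the limit is at most $w^2\|\bar{\mathbf A}^{-1}\|^2(\sqrt{do}+d\|\bar{\mathbf W}\|_F)^2$. Here $w=2(d+o)/(e^\epsilon-1)$ with $\epsilon$ as in Proposition 1.

*Proof.* By (4), $\Lambda\Phi(T)\to\sum_{\lambda_j<1}\|\mathbf c_j\|_F^2$. If $z,z'$ are conditionally i.i.d. given $U$, then $\langle f,(I-\mathcal P)f\rangle=\frac12\mathbb E(f(z)-f(z'))^2$. This vanishes exactly when $f$ is constant on components, which gives (7). The Gaussian code has one component. For the rounding code, $[z]$ determines the upload. Substituting the rounded statistics into $g$ gives a function of $[z]$ whose squared error is at most the bound in (ii). ∎

**Remark 2.** For the Gaussian code, all weights (2) decay like $1/T$, whereas the weight in [8, Theorem 3] is a constant $\alpha>0$. A constant weight can leave a permanent error, because the noise is drawn only once. Take $d=o=1$, $\mathbf A_{z_i}=1$ and $\mathbf B_{z_i}=0$, so that $W^*=0$. Let $n_1,n_2$ be the summed noises in the two statistics. With step size $1/(Nt)$, the mean $y_t$ of the ACFL iterate given $n_1,n_2$ obeys
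$$y_{t+1}=y_t-\frac{(N+\alpha n_1)y_t-\alpha n_2}{Nt}.$$
It converges to $\alpha n_2/(N+\alpha n_1)$ whenever the denominator is positive. The unbiasedness argument in [8, Lemma 1] overlooks this dependence of the iterate on the noise. We do not use the convergence results of [8].

### C. The optimal trade-off between privacy and learning

**Theorem 2.** In the worst-case setting, fix $m\ge1$ and $\epsilon\ge0$, and let $n=m(\lfloor e^\epsilon\rfloor-1)$. Under Assumption 1 with $T\to\infty$,
$$\frac{1-o(1)}{(n+1)^2}\ \le\ N\Lambda\,R_m(\epsilon)\ \le\ \frac{1+o(1)}{\max(n,1)^2}.$$
In particular, $N\Lambda R_m(\epsilon)\to1$ if $\epsilon<\ln2$. Moreover, $N\Lambda R_1(\epsilon)\to\lfloor e^\epsilon\rfloor^{-2}$ for every $\epsilon$.

*Proof.* Let $L=\lfloor e^\epsilon\rfloor$.

*Upper bound.* Divide $[-1,1]$ into $n'$ equal half-open cells, the last one closed. Take $n'=L$ if $m=1$, and $n'=\max(n,1)$ otherwise. For each model entry, a device uploads the midpoint of the cell containing its local average. One label moves one average within an interval of length $2/m$, which meets at most $L$ cells. The upload ignores the features, so the code is $(\ln L)$-MI-DP.

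The server stores the sum of the midpoints. From each received gradient at $\mathbf W=0$ it computes the sender's local averages minus their midpoints, and adds these residuals with weight $1/((1-p)T)$. Dividing by $N$ gives an unbiased estimate. Each residual is at most $1/n'$ in magnitude, so each entry has variance at most $1/(n'^2N\Lambda)$.

*Lower bound.* Define the *overlap* of two datasets as one minus the total variation distance between their upload distributions. Suppose that $L+1$ datasets differ only in one common entry and have pairwise overlaps below $\omega$. Under the uniform prior, maximum likelihood identifies the dataset with error probability at most $L\omega$. Since $\ln(L+1)>\epsilon$, Fano's inequality contradicts Definition 1 if $\omega=\omega(\epsilon)>0$ is small enough. Fix such an $\omega$.

Fix one model entry, and set the labels that do not affect it to zero. Raise its $m$ labels from $-1$ to $1$, one after another, each in $n+1$ equal steps. This gives $m(n+1)+1$ datasets on $m$ consecutive axis-parallel segments. For a given device, join two of them if their overlap is at least $\omega$.

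Each segment meets at most $L$ components of this graph, and consecutive segments share a point. So there are at most $1+m(L-1)=n+1$ components. Among the datasets are $n+2$ whose local averages are spaced $2/(n+1)$ apart. Two of these must be joined by a simple path, and their averages differ by at least $2/(n+1)$.

Fix $\eta\in(0,1)$. Give each end of the path prior mass $(1-\eta)/2$, and spread the remaining mass evenly over all its vertices. For each edge $k$ of the path there is a probability measure $Q_k$ with $Q(\cdot\mid z)\ge\omega Q_k$ at both endpoints. Let $V_{0i}$ equal each edge at $z_i$ with probability $\omega/2$, and equal $z_i$ otherwise. A vertex lies on at most two edges, so $U_i$ can be simulated from $V_{0i}$.

Make each edge a link of weight $1$ with $v_{0k}=k$, directed toward the end with the larger average. Let $g_i$ be the local average. The hypotheses of Lemma 2 hold with $K$ depending only on $m,\epsilon,\eta,p$. The sum defining $\Gamma$ telescopes, and $\sum_{k\in i}s_k$ vanishes at interior vertices. Hence (6) gives
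$$\Gamma\ge\frac{2N}{n+1},\qquad J\le N\Big(\frac{4\Lambda}{1-\eta}+O(1)\Big).$$
By (5), the Bayes error for this model entry is at least $(1-\eta-o(1))/((n+1)^2N\Lambda)$. The worst-case error is at least the Bayes error. Let $\eta\to0$. ∎

**Remark 3.** The condition $ST=o(N)$ in Theorem 2 cannot be relaxed by more than a logarithmic factor. A server can process blocks of $S/2$ devices, using a bit mask to count each device once and spending $O(\log N)$ iterations per block. Its mean squared error is $O(N^{-4})$ after $O((N/S)\log N)$ iterations.

**Remark 4.** Statelessness also matters. Suppose that each device remembers its upload, and that the upload takes finitely many values. The proof of Theorem 1 applies with $(z,U)$ in place of $z$. Then $\mathcal P$ is a projection, and $\Phi(T)=\mathbb E\|g-\mathbb E[g\mid U]\|_F^2/(1+\Lambda)$. In that model a noisy code can improve the leading term.

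## V. Numerical Examples

The following values come from the formulas above, not from simulations.

Let each device hold one uniformly random label $\pm1$ and upload its sign, flipped with probability $0.1$. Then $\epsilon\approx0.368$ and $\lambda_1=0.64$. For $p=0.2$, Theorem 1 gives $\Phi(T)\approx1/(4T+2.78)$, against $1/(4T+1)$ with no upload. The coded dataset is worth about $0.44$ iterations, and its optimal weight is $1/(1+1.44T)$.

The table gives the asymptotic value of $N\Lambda R_m(\epsilon)$ from Theorem 2.

| Privacy level | $m=1$ | $m=100$ |
|---|---|---|
| $\epsilon<\ln2$ | $1$ | $1$ |
| $\ln2\le\epsilon<\ln3$ | $1/4$ | between $101^{-2}$ and $100^{-2}$ |
| $\ln3\le\epsilon<\ln4$ | $1/9$ | between $201^{-2}$ and $200^{-2}$ |

For $m=100$, the optimal leading term falls by four orders of magnitude as $\epsilon$ crosses $\ln2$. The codes that achieve this are deterministic, which MI-DP permits and pure differential privacy does not.

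## VI. Conclusions

For stateless devices and storage-limited servers, we found the asymptotically optimal error of CFL for every code under a known finitely supported population. For an orthogonal design, we showed that private uploads improve the leading worst-case error exactly when $\epsilon\ge\ln2$. Two questions remain open: the exact constant in Theorem 2 when $m\ge2$ and $\epsilon\ge\ln2$, and the location of the threshold when the features are also unknown.

## Appendix: Proof of Lemma 2

Constants $c,C>0$ depend only on $K$. We may assume $\theta\le1/2$, since otherwise (5) is trivial for large $C$. For $y=(y_0,\dots,y_T)$, define the norm
$$\|y\|=\max_t\Big|\sum_{s\le t}y_s\Big|+\Big(\sum_ty_t^2\Big)^{1/2},$$
and let $\|y\|_t$ be the same norm of $(y_0,\dots,y_t)$. We have $\|y\|\le2\sum_t|y_t|$, and $|\ln(1+y_t)-y_t|\le y_t^2$ when $|y_t|\le1/2$. Hence
$$\|y\|\le\tfrac12\ \Longrightarrow\ \|\ln(1+y)\|\le2\|y\|. \tag{8}$$

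### A. Pinning

We enlarge the messages, which can only help the estimator, so that
$$\sum_{t,i}I(V_{ti};M_t\mid x,M_{<t})\le C\theta^2N,\qquad \sum_t\sum_{i\ne j}I(V_{ti};V_{tj}\mid x,M_{\le t})\le C\theta^2NT. \tag{9}$$
Treat $t=0,1,\dots,T$ in turn. For an independent uniformly random permutation $\pi$, let
$$H_j=I\big(V_{t\pi(j+1)};M_t\ \big|\ x,M_{<t},\pi,V_{t\pi(1)},\dots,V_{t\pi(j)}\big).$$
The chain rule gives $\sum_{j<N}H_j\le S$. The coordinates of $V_t$ are independent given $(x,M_{<t})$. Therefore $H_{j+1}-H_j$ equals the mutual information between $V_{t\pi(j+1)}$ and $V_{t\pi(j+2)}$, given $M_t$ and the variables conditioned on in $H_j$. In particular, $H_j$ is nondecreasing.

Let $q=\lceil\theta^2N/(T+1)\rceil\le N/2$. Then $H_q\le2S/N$, so some $q_t<q$ satisfies $H_{q_t+1}-H_{q_t}\le2S/(Nq)$. Append to $M_t$ a uniformly random set of $q_t$ devices and their views in $V_t$. Index $t$ then contributes at most $q_t\ln K+2S$ to the first sum in (9), and at most $2SN/q\le2\theta^2N$ to the second. This proves (9).

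Finally, replace each message by a uniformly random one with an arbitrarily small probability. All alphabets are finite, so the error and the sums in (9) change arbitrarily little. We may thus assume that every message has positive probability under every view and history.

### B. Likelihoods and moments

For a link $k\in i$, introduce an artificial value of $x_i$, of prior mass zero, under which $V_{ti}=v_{tk}$ for all $t$. Let $x^k$ be $x$ with this value in position $i$. For links $k\in i$ and $l\in j$ with $i\ne j$, written $k\nsim l$, define $x^{kl}$ likewise.

For any such configuration, let $f_t(x)$ be the probability of $M_t$ given $x$ and $M_{<t}$. Put $\mu_t(x)=\prod_{s\le t}f_s(x)$ and $\mu=\mu_T$, and let $\mathbb E_x$ denote expectation over the messages under $x$.

Given $x$ and $M_{\le t}$, later messages carry no information on $V_t$. For $x_i\in\{k^\pm\}$ and $x_j\in\{l^\pm\}$, Bayes' rule therefore gives
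$$\bar\psi_{tk}:=\mathbb E[\psi_{tk}\mid x,M]=\frac{f_t(x^k)}{f_t(x)}\le K,\qquad \mathbb E[\psi_{tk}\psi_{tl}\mid x,M]=\frac{f_t(x^{kl})}{f_t(x)}\le K^2. \tag{10}$$
For all links $k,l$, define
$$\Delta_{tk}=\bar\psi_{tk}-1,\quad \ell_{tk}=-\ln\bar\psi_{tk},\quad \sigma_{tkl}=\operatorname{Cov}(\psi_{tk},\psi_{tl}\mid x,M),\quad \beta_{tkl}=\frac{\sigma_{tkl}}{\bar\psi_{tk}\bar\psi_{tl}}.$$
Dropping the index $t$ denotes the whole sequence. Let $I_t^{ij}$ be the mutual information between $V_{ti}$ and $V_{tj}$ under the posterior given $(x,M)$. For $k\nsim l$, put
$$\Xi_{kl}=\mathbb E\Big[\|\sigma_{kl}\|^2+\sum_tI_t^{ij}\Big].$$
We claim that
$$\sum_{t,k}\mathbb E\Delta_{tk}^2\le C\theta^2N,\qquad \sum_{k\nsim l}\Xi_{kl}\le C\theta^2NT. \tag{11}$$

Pinsker's inequality and (9) give the first bound. Pinsker's inequality also gives $\sigma_{tkl}^2\le CI_t^{ij}$, so it remains to control the partial sums of $\sigma_{kl}$.

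Let $\mathbf D_t=\mathbb E[\Delta_t\Delta_t^\top\mid x,M_{<t}]$, a matrix indexed by links. The law of total covariance gives $\mathbf D_t\preceq\operatorname{Cov}(\psi_t\mid x)\preceq C\mathbf I$, because the latter covariance is block diagonal with bounded blocks. It also shows that $\sigma_{tkl}+D_{tkl}$ is a martingale difference when $k\nsim l$. By Doob's and the Cauchy–Schwarz inequalities,
$$\mathbb E\|\sigma_{kl}\|^2\le C\sum_t\mathbb E\sigma_{tkl}^2+CT\sum_t\mathbb ED_{tkl}^2.$$
Since $\|\mathbf D_t\|_F^2\le C\operatorname{tr}\mathbf D_t$, summing over $k\nsim l$ proves (11).

### C. The truncated score

For $k\in i$, let $\rho_k$ be the larger of the values of $\|\ell_k\|$ at $x_i=k^+$ and $x_i=k^-$. It depends only on $(x_{-i},M)$. Define
$$\chi_k=(1-\rho_k)_+,\qquad \delta_k=s_k\,\chi_k\,\frac{\mu(x^k)}{\mu(x)},\qquad \delta=\sum_k\delta_k.$$
We have $\nu_i(x_i)\mu(x)\delta_k=\pm\kappa_k\chi_k\mu(x^k)$ at $x_i=k^\pm$, and $\delta_k=0$ elsewhere. Hence
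$$\mathbb E[\delta_k\mid x_{-i},M]=0. \tag{12}$$
Put $\bar\rho_k=\mathbf 1\{x_i\in\{k^\pm\}\}\min(1,\rho_k)$. When $x_i\in\{k^\pm\}$ we have $\mu(x^k)/\mu(x)=\exp(-\sum_t\ell_{tk})$, so $|\delta_k-s_k|\le C\bar\rho_k$. We now show that
$$\sum_k\mathbb E\bar\rho_k\le C\theta N. \tag{13}$$

Let $x,x'$ agree outside $i$, with $\{x_i,x_i'\}=\{k^+,k^-\}$. Under $x$, the $\Delta_{tk}$ are martingale differences. So (8) and Doob's inequality give
$$\mathbb E_x\min(1,\|\ell_k(x)\|)\le2\,\mathbb E_x\|\Delta_k\|\le6\Big(\sum_t\mathbb E_x\Delta_{tk}^2\Big)^{1/2}. \tag{14}$$
Let $\tau$ be the first $t$ with $\|\ell_k(x')\|_t>1$, or $T$ if there is none. By (10), $\mu_\tau(x^k)\le eK\mu_\tau(x')$. On the event $\|\ell_k(x)\|_\tau\le1$ we also have $\mu_\tau(x)\le e\,\mu_\tau(x^k)$. The quantity $\min(1,\|\ell_k(x')\|)$ is determined at time $\tau$. Changing measure at that time gives
$$\mathbb E_x\big[\mathbf 1\{\|\ell_k(x)\|\le1\}\min(1,\|\ell_k(x')\|)\big]\le e^2K\,\mathbb E_{x'}\min(1,\|\ell_k(x')\|).$$
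The prior masses of $x$ and $x'$ are within a factor $K$. Together with (14), this gives $\mathbb E\bar\rho_k\le C(\sum_t\mathbb E\Delta_{tk}^2)^{1/2}$. Now (13) follows from (11) and the Cauchy–Schwarz inequality.

### D. Links of different devices

Define
$$\Psi_{kl}=\mathbb E\Big[\delta_k\delta_l\Big(1+\sum_t\beta_{tkl}\Big)\Big].$$
The main estimate is
$$|\Psi_{kl}|\le C\,\Xi_{kl}\qquad(k\nsim l). \tag{15}$$

Let $k\in i$ and $l\in j$, and fix the other coordinates of $x$. Write $(a,b)\in\{+,-\}^2$ for the *corner* $(x_i,x_j)=(k^a,l^b)$, and write $0$ for the artificial value in either position. Set
$$\xi_t^a=\ln\frac{f_t(a,0)}{f_t(0,0)},\qquad \zeta_t^b=\ln\frac{f_t(0,b)}{f_t(0,0)},\qquad \gamma_t^{ab}=\ln\frac{f_t(a,b)f_t(0,0)}{f_t(a,0)f_t(0,b)}.$$
Suppress the indices $kl$ on $\sigma$ and $\beta$. By (10), at corner $(a,b)$,
$$\ell_k=\xi^a+\gamma^{ab},\quad \ell_l=\zeta^b+\gamma^{ab},\quad \beta_t=e^{\gamma_t^{ab}}-1,\quad \sigma_t^{ab}=e^{-\xi_t^a-\zeta_t^b-\gamma_t^{ab}}\big(1-e^{-\gamma_t^{ab}}\big). \tag{16}$$
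The two cutoffs are
$$\chi_k^b=\big(1-\max_a\|\xi^a+\gamma^{ab}\|\big)_+,\qquad \chi_l^a=\big(1-\max_b\|\zeta^b+\gamma^{ab}\|\big)_+.$$
Substituting the definitions shows that $\Psi_{kl}$ is the average, over the other coordinates, of $\kappa_k\kappa_l\,\mathbb E_{00}Z$, where
$$Z=\sum_{a,b}ab\,\chi_k^b\chi_l^a\,e^{-\sum_t\gamma_t^{ab}}\Big(1+\sum_t\big(e^{\gamma_t^{ab}}-1\big)\Big). \tag{17}$$
Call a corner *active* if $\chi_k^b\chi_l^a>0$. Split $Z=Z_1+Z_2$, where $Z_1$ collects the corners with $\|\gamma^{ab}\|>1$.

*The term $Z_1$.* At an active corner, $\|\ell_k\|,\|\ell_l\|<1$ and $\beta_t=\sigma_te^{\ell_{tk}+\ell_{tl}}$. The Cauchy–Schwarz inequality gives $\sum_t|\beta_t-\sigma_t|\le C\|\sigma\|$, so $\|\beta\|\le C\|\sigma\|$. If also $\|\gamma^{ab}\|>1$, then $\|\beta\|>1/2$ by (8), and therefore $|1+\sum_t\beta_t|\le C\|\sigma\|^2$. Moreover,
$$\mu(0,0)\,e^{-\sum_t\gamma_t^{ab}}=\mu(a,b)\,e^{-\sum_t(\ell_{tk}+\ell_{tl})}\le e^2\mu(a,b).$$
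Hence
$$\mathbb E_{00}|Z_1|\le C\sum_{a,b}\mathbb E_{ab}\|\sigma^{ab}\|^2. \tag{18}$$

*The term $Z_2$.* Let $G_t=\max_{a,b}\|\gamma^{ab}\|_t$ and $G=G_T$. Let $\mathcal A$ be the event that some corner is active. Always $|Z_2|\le C$, and $Z_2=0$ outside $\mathcal A$.

If $G\le1$, then $Z_2=Z$, and the product of the last two factors in each term of (17) is $1+O(G^2)$. Thus
$$Z=(\chi_k^+-\chi_k^-)(\chi_l^+-\chi_l^-)+O(G^2).$$
Each difference is at most $2G$ in magnitude, by the triangle inequality. In all cases, therefore,
$$|Z_2|\le C\,\mathbf 1_{\mathcal A}\min(1,G^2). \tag{19}$$

Let $\tau$ be the first $t$ at which $G_t>1$ or one of the norms $\|\xi^a\|_t,\|\zeta^b\|_t$ exceeds $2$, or $T$ if there is none. On $\mathcal A$, the formulas for the cutoffs give
$$\|\xi^a\|_t,\ \|\zeta^b\|_t\le1+G_t\qquad\text{for all }a,b,t.$$
Consequently $\min(1,G)=\min(1,G_\tau)$ on $\mathcal A$. Define
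$$F=\sum_{a,b}\sum_{t\le\tau}\min\big(1,(\gamma_t^{ab})^2\big).$$
Suppose that $\mathcal A$ holds and $F<1$. Then $|\gamma_t^{ab}|<1$ for $t\le\tau$, so $G_\tau\le3$ and $\|\xi^a\|_\tau,\|\zeta^b\|_\tau\le4$. By (16),
$$\sum_{t\le\tau}|\sigma_t^{ab}-\gamma_t^{ab}|\le C\sum_{t\le\tau}|\gamma_t^{ab}|\big(|\xi_t^a|+|\zeta_t^b|+|\gamma_t^{ab}|\big)\le C\sqrt F.$$
Whether or not $F<1$, it follows that
$$\mathbf 1_{\mathcal A}\min(1,G^2)\le C\Big(F+\sum_{a,b}\|\sigma^{ab}\|_\tau^2\Big). \tag{20}$$

We now change measure. For $t\le\tau$, the definition of $\tau$ gives $\mu_{t-1}(0,0)\le e^5\mu_{t-1}(a,b)$. By (10), $\mu_\tau(0,0)\le e^5K^2\mu_\tau(a,b)$. Therefore
$$\mathbb E_{00}\|\sigma^{ab}\|_\tau^2\le C\,\mathbb E_{ab}\|\sigma^{ab}\|^2. \tag{21}$$

To bound $F$, write $I_t^{ij}$ as the sum of the nonnegative terms $P\ln(P/P')-P+P'$. Here $P$ is the joint posterior of the two views and $P'$ is the product of its marginals. At the symbols $(v_{tk},v_{tl})$ we have $P/P'=e^{\gamma_t^{ab}}$ and $P\ge K^{-2}f_t(0,0)/f_t(a,b)$. Keep only this term and use $y-1+e^{-y}\ge\min(1,y^2)/e$. At corner $(a,b)$ this yields
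$$I_t^{ij}\ge c\,\frac{f_t(0,0)}{f_t(a,b)}\,\min\big(1,(\gamma_t^{ab})^2\big).$$
Multiply by $\mu_t(a,b)$, sum over message histories with $t\le\tau$, and use the bound on $\mu_{t-1}(0,0)$. We obtain
$$\mathbb E_{00}F\le C\sum_{a,b}\sum_t\mathbb E_{ab}I_t^{ij}. \tag{22}$$

Combine (18)–(22) and average over the other coordinates. Each corner has prior mass at least $K^{-2}$, so (15) follows.

### E. Completion of the proof

Conditional variances are nonnegative, so
$$\mathbb E\delta^2\le\mathbb E\Big[\delta^2+\sum_t\operatorname{Var}\Big(\sum_k\frac{\delta_k\psi_{tk}}{\bar\psi_{tk}}\ \Big|\ x,M\Big)\Big]=\sum_{k,l}\Psi_{kl}.$$
By (11) and (15), links of different devices contribute at most $C\theta^2NT$.

For two links of the same device $i$, possibly equal, with $s_ks_l\ne0$, we have
$$\beta_{tkl}=\frac{\mathbf 1\{v_{tk}=v_{tl}\}\,e^{\ell_{tl}}}{Q_{ti}(v_{tk}\mid x_i)}-1.$$
Replace $\delta_k,\delta_l$ by $s_k,s_l$, and $e^{\ell_{tl}}$ by $1$. This changes the integrand of $\Psi_{kl}$ by at most $CT(\bar\rho_k+\bar\rho_l)$, since $\delta_l=0$ unless $\rho_l<1$. After the replacement, the same-device terms sum to exactly $J$. By (13),
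$$\mathbb E\delta^2\le J+C\theta NT.$$

Finally, (12), (13) and $|\delta_k-s_k|\le C\bar\rho_k$ give
$$\mathbb E\Big[\delta\Big(\sum_ig_i(x_i)-\hat g(M)\Big)\Big]=\sum_i\sum_{k\in i}\mathbb E[\delta_kg_i(x_i)]\ge\Gamma-C\theta N.$$
The Cauchy–Schwarz inequality proves (5). ∎
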